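# Approximating the Minimum Edge Blocker Dominating Set Problem with an NP Oracle: Hardness and a Conditional ln ln n Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum edge blocker dominating set problem (EBDP) asks for the fewest edge deletions after which every dominating set of a vertex-weighted graph has weight at least $r$. Its decision version is known to be NP-hard for any fixed $r>0$, and a recent reduction for the bondage number shows that it is $\Sigma_2^p$-complete. We study how far the problem must be relaxed before an NP oracle suffices to solve it. The $(\alpha,\beta)$-gap version on $n$-vertex graphs asks whether $c$ deletions can reach weight $r$, or even $\beta c$ deletions cannot reach weight $r/\alpha$. We prove that it is $\Sigma_2^p$-hard for all constants $\alpha,\beta\ge1$. For $\alpha=1+a\ln\ln n$ and $\beta=(\ln n)^b$, with rational constants $a>0$ and $b\ge0$, we prove that it is $\Sigma_2^p$-hard under quasi-polynomial-time reductions if $a+b<1$, and solvable in polynomial time with two NP queries if $a+b>1$. Hardness holds on unweighted bipartite graphs and unweighted split graphs and, with equal vertex weights, for any fixed rational $r>0$. The algorithm allows arbitrary positive rational weights. Hence, unless all of $\Sigma_2^p$ can be decided in quasi-polynomial time with an NP oracle, $(1+o(1))\ln\ln n$ is the best factor within which a polynomial-time algorithm with such an oracle can estimate the weight reachable with $c$ deletions.

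**Keywords:** network interdiction, minimum weighted dominating set, polynomial hierarchy, hardness of approximation, whip inequalities

## 1 Introduction

Blocker problems measure how much of a network must be destroyed before a graph parameter crosses a prescribed level. One form fixes the level and minimizes the number of deletions. The other, the most vital edges problem, fixes the number of deletions and moves the parameter as far as possible.

When the parameter is itself NP-hard to compute, the blocker problem inherits this hardness from the case of no deletions. It is then more informative to ask what remains hard given an NP oracle, such as an exact solver for polynomial-size 0–1 programs. This paper studies that question for approximate versions of the *minimum edge blocker dominating set problem (EBDP)* of Mahdavi Pajouh et al. (2015).

### 1.1 Problem description and motivation

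Let $G=(V,E)$ be a simple graph with $n\ge3$ vertices, $m\ge1$ edges and positive rational vertex weights $\mathbf w$. For $D\subseteq V$, put $W(D)=\sum_{v\in D}w_v$. The set $D$ is *dominating* if every vertex outside $D$ has a neighbor in $D$. The least weight of a dominating set is $\gamma^{\mathbf w}(G)$. For $S\subseteq E$, write $G-S=(V,E\setminus S)$, and define
$$\Gamma(c)=\max\{\gamma^{\mathbf w}(G-S): S\subseteq E,\ |S|\le c\}.$$
Given $r>0$, EBDP asks for the least integer $c$ with $\Gamma(c)\ge r$. Its decision version asks whether $\Gamma(c)\ge r$ for a given $c$. The most vital edges version asks for the value $\Gamma(c)$.

An attacker may accept a smaller effect than $r$, or spend more than $c$ deletions. A defender may likewise be satisfied with an approximate guarantee on the damage. We allow a loss of $\alpha$ in the weight and a loss of $\beta$ in the budget at the same time.

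### 1.2 Previous work and our contributions

Mahdavi Pajouh et al. (2015, Theorem 1) proved that the decision version of EBDP is NP-hard for any fixed $r>0$. Their reduction has $c=0$, so one NP query solves all of its instances. They also formulated EBDP using *whip inequalities* and gave a branch-and-cut algorithm that calls a dominating set solver.

The *bondage number* (Fink et al., 1990) is the least number of edge deletions that increases the domination number of an unweighted graph. Hu and Xu (2012) proved that computing it is NP-hard. The closest work to ours is that of Hamada et al. (2026), who proved that its decision version is $\Sigma_2^p$-complete. The graphs in their reduction have a known domination number $\gamma$, so the decision version of EBDP is also $\Sigma_2^p$-complete. That reduction separates $\gamma$ from $\gamma+1$ and gives no constant-factor gap in the weight. Grüne and Wulf (2026) proved $\Sigma_2^p$-completeness of a different interdiction problem, in which vertices are forbidden in the dominating set.

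Hardness of approximation at the second level of the polynomial hierarchy has been studied for other problems by Ko and Lin (1995), Umans (1999) and Haviv et al. (2007), among others. Our reduction passes through *max-min set cover*, which asks for a given number of elements that are costliest to cover. Feige et al. (2007) and Gupta et al. (2014) studied its approximability in polynomial time without an oracle.

We prove that $\Sigma_2^p$-hardness of EBDP survives every constant loss in both the weight and the budget. For growing losses we locate the boundary at $\alpha+\ln\beta=(1\pm o(1))\ln\ln n$, in the sense of Theorem 1. Hardness for growing losses uses quasi-polynomial-time reductions. To our knowledge, neither the hardness results nor the matching algorithm were known.

Several ingredients are borrowed.

- The covering gadget follows Lund and Yannakakis (1994) and Feige (1998), with an agreement analysis in the style of Moshkovitz (2015).
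- Attaching many proofs of proximity to one codeword is the device used by Ben-Sasson et al. (2006) for relaxed locally decodable codes.
- Controlling an oversized move of the first player by an encoding is in the spirit of Umans (1999).
- Copying vertices to protect them from deletions is standard; see Grüne and Wulf (2026).
- The algorithm uses an Occam-type union bound (Blumer et al., 1987), randomized rounding with alteration, and cheapest covering costs as in Gupta et al. (2014).

Section 2 states the main theorem and proves the hardness results. Section 3 gives the oracle algorithm, and Section 4 lists the remaining questions.

## 2 Computational complexity

**Definition 1.** *Let $\alpha,\beta\ge1$, possibly depending on $n$. An instance of $(\alpha,\beta)$-EBDP consists of $G$, $\mathbf w$, an integer $c\ge0$ and a rational $r>0$. It is a yes-instance if $\Gamma(c)\ge r$ and a no-instance if $\Gamma(\beta c)<r/\alpha$. One of the two cases is promised to hold.*

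The case $\alpha=\beta=1$ is the decision version of EBDP. Increasing $\alpha$ or $\beta$ can only make the problem easier.

**Theorem 1.** *Fix rationals $a>0$ and $b\ge0$, and put $\alpha(n)=1+a\ln\ln n$ and $\beta(n)=(\ln n)^b$.*

*(a) For all constants $\alpha,\beta\ge1$, $(\alpha,\beta)$-EBDP is $\Sigma_2^p$-hard under polynomial-time many-one reductions.*

*(b) If $a+b<1$, then $(\alpha(n),\beta(n))$-EBDP is $\Sigma_2^p$-hard under deterministic quasi-polynomial-time many-one reductions.*

*(c) If $a+b>1$, then $(\alpha(n),\beta(n))$-EBDP can be solved in deterministic polynomial time with two nonadaptive queries to an NP oracle.*

*Parts (a) and (b) hold on unweighted bipartite graphs and on unweighted split graphs. They also hold on these classes for any fixed rational $r>0$, with all vertex weights equal.*

We reduce from the following $\Sigma_2^p$-complete problem (Stockmeyer, 1976). The input is a Boolean formula $\varphi(x,y)$ of size $N\ge2$, where we may assume $x\in\{0,1\}^N$. Call $x$ *blocking* if $\varphi(x,\cdot)$ is unsatisfiable. The question is whether a blocking $x$ exists. Parts (a) and (b) will follow from the next statement.

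**Proposition 1.** *There is an absolute constant $C$ with the following property. Given $\varphi$ and integers $\alpha\ge2$ and $\beta\ge1$, put $L=\beta e^{\alpha}\alpha^{C}\ln(N\beta)$. In deterministic time $e^{O(L)}$ one can construct an unweighted graph with $\ln n\le L$, and integers $c$ and $r$, such that $\Gamma(c)\ge r$ if a blocking $x$ exists and $\Gamma(\beta c)<r/\alpha$ otherwise. The graph can be chosen bipartite or split.*

The attacker will choose elements of a set system, and the defender must cover them. The intended choice encodes a blocking $x$. The difficulty is that the attacker may choose $\beta c$ elements that encode nothing. We use two types of sets, one for the parts of the encoding that the attacker uses often and one for the rest.

### 2.1 Tests and parameters

For a prime $q$, call the points of $\mathbb F_q^2$ *keys*. For $x\in\{0,1\}^N$, put
$$K_x=\Big\{\Big(\ell,\ \sum_{i=1}^N x_i\ell^{\,i-1}\Big):\ell\in\mathbb F_q\Big\}.$$
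A *test* is a predicate on a fixed number of distinct Boolean variables. The following claim is proved in the Appendix.

**Claim 1.** *There are absolute constants $d\in\mathbb N$ and $\varepsilon>0$ such that, given $\varphi$ and an integer $T\ge1$, one can construct in time polynomial in $N$ and $T$ a prime $q>4NT$, an integer $R$, a set of Boolean variables, and a test $\tau(\kappa,\rho)$ on $d$ of these variables for each key $\kappa\in\mathbb F_q^2$ and each $\rho\in[R]$, with the following properties.*

*(i) If no blocking $x$ exists, then for every set $Y$ of at most $Tq$ keys, some assignment passes all tests with keys in $Y$.*

*(ii) If $x$ is blocking, then every assignment fails at least an $\varepsilon$ fraction of the $qR$ tests with keys in $K_x$.*

Tests with different indices $(\kappa,\rho)$ are regarded as different.

For a blocking $x$, consider the following two-prover game. The verifier picks a uniform test with key in $K_x$ and a uniform variable of that test. The first prover receives the test and assigns its $d$ variables. The second prover receives the variable and assigns it. They win if the first answer passes the test and agrees with the second. The second prover's strategy is an assignment, so by (ii) the value of the game is at most $1-\varepsilon/d$.

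The parallel repetition theorem (Raz, 1998) states that if a two-prover one-round game has value at most $1-\varepsilon'$, then its $k$-fold repetition has value at most $2^{-\zeta k}$, where $\zeta>0$ depends only on $\varepsilon'$ and the sizes of the answer sets. For our game, $\zeta$ is thus an absolute constant, which we take to be rational.

Choose the parameters in the following order:

- $\lambda=\alpha+3$ and $p=\lambda+1$;
- $k$ is the least integer $k\ge2$ with $2^{-\zeta k}\le1/(8p^9)$, and $A=2^{dk}$;
- $M$ is an integer between $8(A+\lambda)e^{\lambda+3}$ and twice that number;
- $Q=\lambda\beta M$ and $T=kpQ$;
- $q$, $R$ and the tests are given by Claim 1 for this $T$;
- $s_0=(qR)^k$, $c=Ms_0$ and $r=\lambda s_0$.

Note that $k=O(\log\lambda)$. Also $q>4T\ge4\lambda$ and $s_0\ge q^2$.

### 2.2 Construction of the set system

A *query* is a $k$-tuple $u$ of tests. A $k$-tuple $v$ of variables *matches* $u$ if, for each $i$, the $i$th test of $u$ reads the $i$th variable of $v$. A *label* $\pi$ of $u$ consists of a passing assignment for each of its tests, so $u$ has at most $A$ labels. If $v$ matches $u$, then $\pi|_v\in\{0,1\}^k$ lists the value that the $i$th assignment gives to the $i$th variable of $v$, for each $i$.

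The *shape* of a query is obtained by replacing each test $\tau((\ell,\sigma),\rho)$ by the pair $(\ell,\rho)$. An *$x$-query* is a query whose keys all lie in $K_x$. There are $s_0$ shapes, and for each $x$ there is exactly one $x$-query of each shape.

The universe $\mathcal U$ consists of all tuples
$$(j,\ v,\ u_1,\dots,u_p,\ g),$$
where $j\in[c]$, the tuple $v$ matches each of the queries $u_1,\dots,u_p$, and $g$ is a function from $\{0,1\}^k$ to $[p]$. The keys of an element are the keys of its $kp$ tests. Two elements *conflict* if one has a key $(\ell,\sigma)$ and the other has a key $(\ell,\sigma')$ with $\sigma'\ne\sigma$.

For a query $u$ with label $\pi$, the *basic set* $B(u,\pi)$ consists of the elements for which $u_i=u$ and $g(\pi|_v)=i$ for some $i\in[p]$.

**Definition 2.** *The family $\mathcal F$ consists of two types of subsets of $\mathcal U$.*

*(I) Unions of at most $Q$ basic sets whose queries are distinct and have the same shape.*

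*(II) Sets of at most $Q$ pairwise conflicting elements. These include all singletons.*

**Proposition 2.** *If no blocking $x$ exists, then every $U\subseteq\mathcal U$ with $|U|\le\beta c$ is covered by at most $(1+2/\lambda)s_0$ members of $\mathcal F$.*

*Proof.* Put $h_0=s_0/(\lambda q)\ge1$. Let $Y$ be the set of keys that belong to more than $h_0$ elements of $U$. Then
$$|Y|\le kp\beta c/h_0=kpQq=Tq.$$
Let $U_1$ consist of the elements of $U$ whose keys all lie in $Y$, and let $U_2=U\setminus U_1$.

Take an assignment given by Claim 1(i). It induces a label $\pi_u$ on every query $u$ whose keys lie in $Y$. For an element $(j,v,u_1,\dots,u_p,g)\in U_1$, the strings $\pi_{u_i}|_v$ coincide for all $i$. If $g$ maps this common string to $i$, then the element belongs to $B(u_i,\pi_{u_i})$.

Thus $U_1$ is covered by at most $|U_1|$ basic sets with distinct queries. Sort them by shape, and split the sets of each shape into as few groups of size at most $Q$ as possible. This covers $U_1$ by at most $s_0+|U_1|/Q$ sets of type I.

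Assign each element of $U_2$ to one of its keys outside $Y$. Each key receives at most $\lfloor h_0\rfloor$ elements. For $\ell\in\mathbb F_q$, let $n_\ell$ be the number of elements assigned to keys of the form $(\ell,\sigma)$. List these elements in order of $\sigma$, and deal them cyclically into
$$\max\{\lfloor h_0\rfloor,\lceil n_\ell/Q\rceil\}\le h_0+n_\ell/Q$$
classes. Each class has at most $Q$ elements, and their assigned keys have different values of $\sigma$. So each class is a set of type II. This covers $U_2$ by at most $qh_0+|U_2|/Q$ sets.

The total is at most $s_0+qh_0+\beta c/Q=(1+2/\lambda)s_0$. ∎

**Proposition 3.** *If a blocking $x$ exists, then some $U^*\subseteq\mathcal U$ with $|U^*|=c$ cannot be covered by $r$ or fewer members of $\mathcal F$.*

*Proof.* Fix a blocking $x$. The question pairs of the $k$-fold repeated game have the form $(u,v)$, where $u$ is a uniform $x$-query and $v$ matches $u$. The value of this game is at most $1/(8p^9)$.

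Sample a tuple $(v,u_1,\dots,u_p,g)$ as follows. Draw $v$ from its marginal distribution in this game. Draw $u_1,\dots,u_p$ independently from the conditional distribution of $u$ given $v$. Draw $g$ uniformly and independently.

A *list system* assigns a set $\mathcal L(u)$ of labels to each $x$-query $u$, with $\sum_u|\mathcal L(u)|\le r$. It *covers* the elements of the sets $B(u,\pi)$ with $\pi\in\mathcal L(u)$. Whether an element is covered does not depend on its coordinate $j$. We first show that for each fixed list system,
$$\Pr[\text{the sampled tuple is not covered}]\ge e^{-\lambda-3}.\tag{1}$$

Put $P_i=\{\pi|_v:\pi\in\mathcal L(u_i)\}$ and $h=2p^3$. Each $u_i$ is a uniform $x$-query, so $\mathbb E|\mathcal L(u_i)|\le\lambda$. By Markov's inequality, the probability that some $|\mathcal L(u_i)|$ exceeds $h$ is at most $p\lambda/h\le1/(2p)$.

For $i\ne i'$, let $\eta$ be the probability that $\mathcal L(u_i)$ and $\mathcal L(u_{i'})$ both have size at most $h$ and $P_i\cap P_{i'}\ne\emptyset$. Consider the following strategy in the repeated game. The first prover answers with a uniform label from $\mathcal L(u)$. The second prover samples $u'$ conditionally on $v$, picks a uniform $\pi'\in\mathcal L(u')$, and answers $\pi'|_v$. A prover whose list is empty answers arbitrarily. This strategy wins with probability at least $\eta/h^2$, so $\eta\le h^2/(8p^9)=1/(2p^3)$.

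There are fewer than $p^2$ pairs $i,i'$. Hence the event $\mathcal D$ that $P_1,\dots,P_p$ are pairwise disjoint has probability at least $1-1/p$. Since $\lambda=p-1$, it follows that
$$\mathbb E\Big[\sum_i|P_i|\ \Big|\ \mathcal D\Big]\le\frac{p\lambda}{1-1/p}=p^2.$$

The tuple is uncovered exactly when $i\notin g(P_i)$ for every $i$. For disjoint $P_i$, this has probability $(1-1/p)^{\sum_i|P_i|}$ over the choice of $g$. By Jensen's inequality, the probability in (1) is at least
$$(1-1/p)^{p^2+1}\ge\exp\Big(-\frac{p^2+1}{p-1}\Big)=\exp(-\lambda-2-2/\lambda).$$
This proves (1).

Now take $c$ independent samples, give the $j$th sample the first coordinate $j$, and let $U^*$ be the resulting set of $c$ elements. For a fixed list system, the number of uncovered elements of $U^*$ is binomial with mean
$$\mu\ge ce^{-\lambda-3}\ge8(A+\lambda)s_0.$$
By the Chernoff bound, this number is less than $\mu/2$ with probability at most $e^{-\mu/8}\le e^{-As_0}$. There are at most $2^{As_0}$ list systems. We can therefore fix $U^*$ so that every list system leaves at least $4\lambda s_0>r$ of its elements uncovered.

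Consider any collection of at most $r$ members of $\mathcal F$. A basic set meets $U^*$ only if its query is an $x$-query, and a set of type I is formed using at most one such basic set. So the sets of type I cover no more of $U^*$ than some list system does, and they leave more than $r$ elements uncovered. All keys of elements of $U^*$ lie in $K_x$, so no two of these elements conflict. Each set of type II thus covers at most one of them, and the collection does not cover $U^*$. ∎

Randomness is used only to prove that $U^*$ exists. The construction of $(\mathcal U,\mathcal F)$ is deterministic.

### 2.3 Reduction to EBDP

*Proof of Proposition 1.* The graph $G$ has a vertex for each element of $\mathcal U$, $2\beta c+1$ copies of each $F\in\mathcal F$, $2\beta c+1$ *hubs*, and one further vertex $o$. Join each copy of $F$ to the elements of $F$. Join $o$ to all elements. Join each hub to $o$ and to all copies of sets.

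This graph is bipartite, with the elements and hubs on the first side. Making the second side a clique gives a split graph. The argument below applies to both.

Suppose a blocking $x$ exists. Let $S$ consist of the $c$ edges between $o$ and the set $U^*$ of Proposition 3. In $G-S$, an element of $U^*$ can be dominated only by itself or by a copy of a set containing it. Since $\mathcal F$ contains all singletons, a dominating set yields a cover of $U^*$ of no larger size. Hence $\Gamma(c)>r$.

Suppose no blocking $x$ exists, and let $|S|\le\beta c$. Call a vertex *untouched* if no edge of $S$ is incident with it. The elements form an independent set, so at most $\beta c$ of them are touched. Cover these as in Proposition 2. At most $2\beta c$ vertices are touched in all, so each set of the cover has an untouched copy.

Take these copies, together with $o$, an untouched hub, and an untouched copy of an arbitrary set. The copies from the cover dominate the touched elements, and $o$ dominates the other elements. The hub dominates the second side, and the last copy dominates the hubs. Since $s_0\ge3\lambda$, we obtain
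$$\Gamma(\beta c)\le(1+2/\lambda)s_0+3\le(1+3/\lambda)s_0<\frac{\lambda s_0}{\lambda-3}=\frac r\alpha.$$

It remains to bound the size. We have $2^k,A\le\lambda^{O(1)}$, and therefore $Q,T\le\beta e^\lambda\lambda^{O(1)}$. There are $(NT)^{O(1)}$ tests and variables. An element, or a pair $(u,\pi)$, is thus described by $\lambda^{O(1)}\ln(N\beta)$ bits. A member of $\mathcal F$ is described by its type and at most $Q$ such strings. Enumerating all descriptions constructs $G$ in time $\exp(\beta e^\lambda\lambda^{O(1)}\ln(N\beta))$, and this expression also bounds $n$. As $\lambda=\alpha+3$ and $\alpha\ge2$, a sufficiently large $C$ gives the stated bounds. ∎

*Proof of Theorem 1(a) and (b).* For (a), increase $\alpha$ and $\beta$ to integers with $\alpha\ge2$. Then $L=O(\ln N)$ in Proposition 1, and the reduction takes polynomial time.

For (b), put $L_0=(\ln N)^{2/(1-a-b)}$. Choose integers $\alpha$ and $\beta$ with
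$$1+a\ln L_0\le\alpha\le3+a\ln L_0,\qquad L_0^b\le\beta\le L_0^b+2.$$
Then
$$L=O\big(L_0^{a+b}\ln N\,(\ln\ln N)^C\big)=O\big(L_0(\ln\ln N)^C/\ln N\big).$$
By padding $\varphi$, we may assume that $N$ is large enough that $\alpha\ge2$ and $L\le L_0$. Then $\ln n\le L_0$, which gives $\alpha(n)\le\alpha$ and $\beta(n)\le\beta$. So Proposition 1 is a reduction to $(\alpha(n),\beta(n))$-EBDP, with quasi-polynomial running time $e^{O(L_0)}$.

To obtain a fixed target $r_0>0$, give every vertex weight $r_0/r$. ∎

## 3 Whip certificates and an oracle algorithm

In this section the weights are arbitrary positive rationals. The numbers $\alpha,\beta\ge1$ are rational and are part of the input. Put
$$\Lambda=\frac{12\lceil\log_2(2n)\rceil}{\beta}.$$

**Theorem 2.** *The following statements hold.*

*(a) If $\alpha>1+\Lambda$, then $(\alpha,\beta)$-EBDP is in coNP.*

*(b) If $\alpha>2+\ln\max\{1,\Lambda\}$, then $(\alpha,\beta)$-EBDP can be solved in deterministic polynomial time with two nonadaptive NP queries.*

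*(c) Under the hypothesis of (b), a randomized algorithm with an NP oracle finds, on every yes-instance and in expected polynomial time, a set $S$ with $|S|\le\beta c$ and $\gamma^{\mathbf w}(G-S)>r/\alpha$.*

### 3.1 Characterization up to a gap

Following Mahdavi Pajouh et al. (2015), a *whip* of a dominating set $X$ is a set of edges obtained by choosing, for each vertex outside $X$, one edge joining it to $X$. Fix a rational $s>0$. For $t\ge0$, let $V_t=\{v:w_v\le t\}$.

**Definition 3.** *A plan $P$ consists of a dominating set $D$ of $G$ with $W(D)\le s$, together with a whip $H_t$ of $D\cup V_t$ for each $t\in[0,s]$, where $H_t$ depends on $t$ only through $V_t$. The load of $P$ on an edge $e$ is*
$$\ell_P(e)=\int_0^s\mathbf 1[e\in H_t]\,dt.$$

There are at most $n+1$ different sets $V_t$. So a plan has a description of polynomial length, and its loads are rationals computable in polynomial time.

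Let $\gamma_f^{\mathbf w}$ denote the value of the linear relaxation of weighted domination. It is the minimum of $\sum_uw_ux_u$ over nonnegative vectors $x$ that sum to at least 1 on every closed neighborhood. Consider three conditions.

**(C1)** Every vertex of weight greater than $s$ has more than $c$ neighbors in $V_s$.

**(C2)** Some probability distribution on plans satisfies $c\,\mathbb E[\ell_P(e)]\le\Lambda s$ for every edge $e$.

**(C3)** Every $S\subseteq E$ with $|S|\le c$ satisfies $\gamma_f^{\mathbf w}(G-S)\le s$.

Condition (C1) can be checked in polynomial time. Condition (C2) is a linear system with $m+1$ constraints besides nonnegativity. If it is feasible, it has a basic solution of polynomial encoding length supported on at most $m+1$ plans. Hence (C2) is in NP. Condition (C3) is in coNP, because $\gamma_f^{\mathbf w}$ is computable in polynomial time.

We first show how to round a fractional attack that is effective against all plans.

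**Proposition 4.** *Let $\mathbf z\in\mathbb Q_{\ge0}^E$ satisfy $\sum_ez_e\le c$ and $\sum_ez_e\ell_P(e)>\Lambda s$ for every plan $P$. Choose $\theta_v$ uniformly from $(0,1]$, independently for each vertex $v$, and put*
$$S=\{uv\in E:\ \beta z_{uv}/4\ge\min(\theta_u,\theta_v)\}.$$
*With probability at least $1/6$, we have $|S|\le\beta c$ and $\gamma^{\mathbf w}(G-S)>s$.*

*Proof.* We have $\mathbb E|S|\le\beta c/2$, so $\Pr[|S|>\beta c]\le1/2$.

For a dominating set $X$ of $G$ and a vertex $v\notin X$, let $d(v,X)$ be the least value of $z_e$ over the edges $e$ joining $v$ to $X$. Put $d(X)=\sum_{v\notin X}d(v,X)$. This is the least $\mathbf z$-weight of a whip of $X$.

If $\theta_v\le\beta d(v,X)/4$, then $S$ contains every edge from $v$ to $X$. These events are independent for different $v$. Using $1-\min\{1,y\}\le e^{-y}$, we obtain
$$\Pr[X\text{ dominates }G-S]\le e^{-\beta d(X)/4}.$$

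Call a pair $(V_t,X)$ *expensive* if $X\supseteq V_t$ dominates $G$ and
$$\beta d(X)/4>(|X\setminus V_t|+2)\ln(2n).$$
The probability that $X$ dominates $G-S$ for some expensive pair is at most
$$(n+1)\sum_{B\subseteq V}(2n)^{-|B|-2}=\frac{n+1}{4n^2}\Big(1+\frac1{2n}\Big)^n<\frac13.$$
So with probability at least $1/6$, this does not happen and $|S|\le\beta c$.

For such an $S$, suppose that some $D$ with $W(D)\le s$ dominates $G-S$. Then no pair $(V_t,D\cup V_t)$ is expensive. Form a plan $P$ by taking $H_t$ to be a whip of $D\cup V_t$ of least $\mathbf z$-weight. Since $\int_0^s|D\setminus V_t|\,dt=W(D)$, we get
$$\sum_ez_e\ell_P(e)=\int_0^sd(D\cup V_t)\,dt\le\frac{4\ln(2n)}\beta\,\big(W(D)+2s\big)\le\Lambda s.$$
This contradicts the hypothesis. ∎

**Proposition 5.** *If $\Gamma(\beta c)\le s$, then (C1), (C2) and (C3) hold.*

*Proof.* If (C1) fails at $v$, delete the at most $c$ edges from $v$ to $V_s$. Every vertex that can then dominate $v$ has weight greater than $s$, a contradiction. Condition (C3) follows from $\gamma_f^{\mathbf w}\le\gamma^{\mathbf w}$.

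Plans exist because $\gamma^{\mathbf w}(G)\le s$. By linear programming duality,
$$\min_\nu\ \max_{e\in E}\ c\,\mathbb E_{P\sim\nu}[\ell_P(e)]=\max_{\mathbf z\ge0,\ \sum_ez_e=c}\ \min_P\ \sum_ez_e\ell_P(e),\tag{2}$$
where $\nu$ ranges over the distributions on plans. If (C2) fails, a rational maximizer $\mathbf z$ satisfies the hypothesis of Proposition 4. This gives $\Gamma(\beta c)>s$, a contradiction. ∎

**Proposition 6.** *If (C1) and (C2) hold, then $\Gamma(c)\le(1+\Lambda)s$. If (C3) also holds, then $\Gamma(c)\le(2+\ln\max\{1,\Lambda\})s$.*

*Proof.* Fix $S$ with $|S|\le c$. By (C2), the expectation of $\sum_{e\in S}\ell_P(e)$ is at most $\Lambda s$. So some plan $(D,(H_t))$ satisfies
$$\int_0^s|S\cap H_t|\,dt\le\Lambda s.$$

Let $Z$ be the set of vertices that $D$ does not dominate in $G-S$. For $v\in Z$, let $p_v$ be the least weight in the closed neighborhood of $v$ in $G-S$. By (C1), $p_v\le s$.

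If $v\in Z$ and $t<p_v$, then $D\cup V_t$ does not dominate $v$ in $G-S$. Hence the edge of $H_t$ chosen for $v$ lies in $S$. Different vertices have different chosen edges, so
$$\sum_{v\in Z}p_v=\int_0^s|\{v\in Z:p_v>t\}|\,dt\le\int_0^s|S\cap H_t|\,dt\le\Lambda s.\tag{3}$$
Adding to $D$ a cheapest dominator of each $v\in Z$ proves the first bound.

Assume (C3), and let $x$ be a feasible vector of weight at most $s$ for the linear relaxation on $G-S$. Put $\mu=\ln\max\{1,\Lambda\}$. Add each vertex $u$ to $D$ independently with probability $1-e^{-\mu x_u}\le\mu x_u$. A vertex of $Z$ remains undominated with probability at most $e^{-\mu}$, and in that case we add its cheapest dominator. By (3), the resulting dominating set of $G-S$ has expected weight at most
$$s+\mu s+e^{-\mu}\Lambda s\le(2+\mu)s.\qquad∎$$

### 3.2 The algorithm and the threshold

*Proof of Theorem 2.* Put $s=r/\alpha$. A no-instance satisfies all three conditions by Proposition 5.

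Under the hypothesis of (a), Proposition 6 shows that a yes-instance violates (C1) or (C2). The conjunction of (C1) and (C2) is in NP, which proves (a).

Under the hypothesis of (b), a yes-instance violates at least one of the three conditions. Check (C1) directly, use one query each for (C2) and (C3), and answer no exactly when all three hold. This proves (b).

For (c), determine a condition that fails.

- If (C1) fails, the proof of Proposition 5 gives $S$ explicitly.
- If (C3) fails, find a violating $S$ by prefix search with the oracle.
- If (C2) fails and no plan exists, take $S=\emptyset$.

In the remaining case, solve the right-hand side of (2) by the ellipsoid method (Grötschel et al., 1988). Its constraints have polynomial encoding length, and separation means finding a plan of small $\mathbf z$-weighted load, which is an NP search problem. Then sample $S$ as in Proposition 4 until the oracle confirms success. The expected number of trials is at most six. Each trial takes expected polynomial time, since each $\theta_v$ is only compared with finitely many given rationals. ∎

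*Proof of Theorem 1(c).* Compute rationals $\alpha',\beta'\ge1$ with $\alpha(n)-1\le\alpha'\le\alpha(n)$ and $\beta(n)/2\le\beta'\le\beta(n)$. It suffices to solve $(\alpha',\beta')$-EBDP. The corresponding $\Lambda$ satisfies
$$\ln\max\{1,\Lambda\}\le\max\{0,1-b\}\ln\ln n+O(1).$$
Since $a>\max\{0,1-b\}$, Theorem 2(b) applies for all sufficiently large $n$. Smaller graphs are handled by enumeration. ∎

Taking $\beta=1$ gives the following result for the most vital edges version. An *estimate within a factor $\alpha$* is a number between $\Gamma(c)/\alpha$ and $\Gamma(c)$.

**Corollary 1.** *A deterministic polynomial-time algorithm with an NP oracle can estimate $\Gamma(c)$ within a factor $\ln\ln n+O(1)$. No such algorithm achieves a constant factor unless $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. For any fixed $0<\delta<1$, none achieves the factor $(1-\delta)\ln\ln n$ for all large $n$, unless every language in $\Sigma_2^p$ can be decided in quasi-polynomial time with an NP oracle.*

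*Proof.* Take $\beta=1$. The conjunction of (C1), (C2) and (C3) fails at $s=\frac12\min_vw_v$, where no plan exists. It holds at $s=W(V)$ by Proposition 5. Bisection finds values $s_1<s_2\le(1+1/n)s_1$ such that it fails at $s_1$ and holds at $s_2$. Propositions 5 and 6 give
$$s_1<\Gamma(c)\le(2+\ln\Lambda)s_2\le(\ln\ln n+O(1))\,s_1.$$
Conversely, comparing an estimate within a factor $\alpha$ with $r/\alpha$ solves $(\alpha,1)$-EBDP. The negative statements therefore follow from Theorem 1(a) and (b). ∎

## 4 Conclusion

EBDP remains $\Sigma_2^p$-hard when both the target weight and the deletion budget are relaxed by arbitrary constant factors. So, unless the polynomial hierarchy collapses, polynomially many calls to a solver for polynomial-size 0–1 programs cannot give a constant-factor bicriteria approximation. For losses $1+a\ln\ln n$ and $(\ln n)^b$ with $a>0$, the problem is $\Sigma_2^p$-hard under quasi-polynomial-time reductions when $a+b<1$, and two NP queries solve it when $a+b>1$.

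Three questions remain. We have not obtained Theorem 1(b) with polynomial-time reductions. We have not classified the boundary case $a+b=1$. Finally, while our decision and estimation algorithms are deterministic, the algorithm that produces the edge set is randomized, and it would be interesting to derandomize it.

## Appendix

### Proof of Claim 1

We use two published results.

**Polynomial reconstruction** (Guruswami and Sudan, 1999). *Given a set $Y\subseteq\mathbb F_q^2$, whose points may share first coordinates, and integers $N$ and $t>\sqrt{N|Y|}$, one can list all polynomials of degree less than $N$ whose graphs contain at least $t$ points of $Y$, in deterministic time polynomial in $N$ and $q$.*

**Proofs of proximity** (Ben-Sasson et al., 2006; Dinur and Reingold, 2006). *There are constants $d$ and $\varepsilon_0>0$, and a polynomial-time algorithm that maps a Boolean circuit $\Psi$ with $h$ input variables to a nonempty list of tests. Each test reads $d$ variables among the inputs and some new auxiliary variables. Every input accepted by $\Psi$ extends to an assignment that passes all tests. If an input differs from every accepted input in at least $h/8$ positions, in particular if $\Psi$ accepts nothing, then each of its extensions fails at least an $\varepsilon_0$ fraction of the tests.*

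By adding dummy variables, we may assume that each test reads exactly $d$ distinct variables.

Choose a prime $q$ with $4NT<q\le8NT$. Call a set $Y$ of keys *safe* if $|Y|\le Tq$ and $|Y\cap K_x|<q/2$ for every blocking $x$. If $|Y|\le Tq$, then $q/2>\sqrt{N|Y|}$. So polynomial reconstruction lists all $x$ with $|Y\cap K_x|\ge q/2$ in polynomial time. The set $Y$ is safe exactly when $\varphi(x,\cdot)$ is satisfiable for every listed $x$. Safety therefore has a polynomial-time checkable certificate $\omega$, consisting of one satisfying assignment for each listed $x$, padded to a fixed length polynomial in $N$ and $T$.

Represent $Y$ by its incidence vector. Let $\mathrm{Enc}$ encode the pairs $(Y,\omega)$ by a binary linear code of polynomial length $h$ and relative distance at least $1/4$. A Reed–Solomon code of rate at most $1/2$ concatenated with a Hadamard code suffices. For each key $\kappa$, construct a polynomial-size circuit $\Psi_\kappa$ that accepts $\xi\in\{0,1\}^h$ exactly when

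- $\xi=\mathrm{Enc}(Y,\omega)$ for some pair $(Y,\omega)$;
- $\omega$ certifies that $Y$ is safe; and
- $\kappa\in Y$.

Checking the first condition and recovering $(Y,\omega)$ requires only linear algebra.

Apply the proof of proximity to each $\Psi_\kappa$. Use the same input variables $\xi$ for all keys, and disjoint auxiliary variables for different keys. Let $R$ be the greatest length of the resulting lists of tests, and repeat each list cyclically to length $R$. This reduces any fraction of failed tests by at most a factor of two. These lists define the tests $\tau(\kappa,\rho)$.

For (i), suppose that no blocking $x$ exists. Then every $Y$ with $|Y|\le Tq$ is safe and has a certificate $\omega$. Every $\Psi_\kappa$ with $\kappa\in Y$ accepts $\xi=\mathrm{Enc}(Y,\omega)$. The auxiliary variables of different keys are disjoint, so $\xi$ extends to one assignment that passes all their tests.

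For (ii), let $x$ be blocking, and fix an assignment with input part $\xi$. At most one codeword lies at distance less than $h/8$ from $\xi$. If this codeword exists and encodes a safe set with a valid certificate, let $Y$ be that set. Otherwise let $Y=\emptyset$. In both cases $|K_x\setminus Y|>q/2$.

For each $\kappa\in K_x\setminus Y$, the string $\xi$ is at distance at least $h/8$ from every input accepted by $\Psi_\kappa$. The assignment thus fails at least $\varepsilon_0R/2$ of the tests with key $\kappa$. Summing over these keys proves (ii) with $\varepsilon=\varepsilon_0/4$. ∎
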